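# A Short Proof of Consistency for Partition-Based Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Angelim and Leite on almost-sure $L^1$-consistency of conditional density estimates built on data-dependent partitions. The probabilistic part is a single lemma, proved from an algebraic identity, that controls both the numerators and the denominators of the estimator. The analytic part is a pointwise comparison of a Lipschitz function with its infimum on each cell. Neither the Lugosi–Nobel theorem nor Hoeffding's inequality is used. The proof covers continuous, categorical, and mixed spaces, and it needs weaker hypotheses: the number of covariate projections may be $o(N/\log N)$ instead of $o(\sqrt{N/\log N})$, and leaves may be unpopulated.

## 1 Introduction

A decision tree uses the same observations to choose its cells and to fit a value on each of them [1]. A consistency proof must account for this double use of the data. For histogram density estimates, Lugosi and Nobel [2] showed that it suffices to have few cells, a subexponential growth function, and shrinking diameters.

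Tree methods for conditional densities include CADET [3], CDTree [4], and the Partition Tree of Angelim and Leite [5]. The last of these partitions the joint covariate–outcome space and divides the count in each cell by the count in its covariate projection. These denominators are random and the projections overlap, so the theorem of [2] does not apply directly. The consistency proof in [5], which is the only one we know, combines the uniform law of [2] with a separate Vapnik–Chervonenkis (VC) bound, a truncation lemma, and an approximation argument based on neighborhoods of boundaries.

In this paper, we replace the three probabilistic ingredients by one lemma, which follows from the identity

$$
\tfrac12\big[(1+ta)(1-tb)+(1+tb)(1-ta)\big]=1-t^2ab. \tag{1}
$$

We replace the boundary argument by a pointwise inequality that treats all coordinate types alike. Apart from basic measure theory and probability, the only result we import is the Sauer–Shelah bound, which turns the VC hypothesis into a count.

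The shorter argument also gives more. The lemma bounds the error on a set in proportion to its empirical mass, so the estimation error of a tree is controlled with up to $o(N/\log N)$ splits.

## 2 Methodology

### 2.1 Setting

We work in the setting of [5]. The space $\mathcal Z=\mathcal X\times\mathcal Y$ is a finite product of continuous coordinates, each ranging over a Borel subset of $\mathbb R$, and categorical coordinates with finite alphabets $\Sigma_k$. The measure $\mu_Y$ is the corresponding product of Lebesgue and counting measures on $\mathcal Y$.

The observations $Z_i=(X_i,Y_i)$ are i.i.d. with law $P$, and $\hat P$ is the empirical measure of $\mathcal D_N=(Z_1,\dots,Z_N)$. The covariate marginals are $P_X$ and $\hat P_X$. We assume $P\ll\nu:=P_X\otimes\mu_Y$, so that $f:=dP/d\nu$ is the conditional density. We write $\|\cdot\|$ for the norm of $L^1(\nu)$.

For each continuous coordinate $r$, fix a continuous, strictly monotone map $\psi_r$ into $(0,1)$. For a nonempty set $A\subseteq\mathcal Z$, let $A^{(k)}\subseteq\Sigma_k$ be its projection on categorical coordinate $k$, and put

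$$
\operatorname{diam}(A):=\sup_{z,z'\in A}\sum_r|\psi_r(z_r)-\psi_r(z'_r)|+\sum_{k:\,|\Sigma_k|>1}\frac{|A^{(k)}|-1}{|\Sigma_k|-1}.
$$

### 2.2 Piecewise-Constant Estimator on a Truncated Domain

From $\mathcal D_N$, a partitioning rule produces a set $\bar{\mathcal Y}_N\subseteq\mathcal Y$ with $\mu_Y(\bar{\mathcal Y}_N)<\infty$ and a finite partition $\pi_N$ of $\bar{\mathcal Z}_N:=\mathcal X\times\bar{\mathcal Y}_N$ into cells $A=A_X\times A_Y$. As usual, data-dependent families of sets are assumed measurable: they can be listed so that membership of $z$ in the $j$th set is jointly measurable in $(\mathcal D_N,z)$.

The estimator vanishes outside $\bar{\mathcal Z}_N$. On a cell $A\in\pi_N$ it is

$$
\hat f_{\pi_N}:=\frac{w_A}{\mu_Y(A_Y)},\qquad\text{where}\quad w_A:=\frac{\hat P(A)}{\hat P_X(A_X)}.
$$

A ratio with zero denominator is read as zero. Since $\hat P(A)\le\hat P_X(A_X)$, every cell satisfies

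$$
w_A\,\hat P_X(A_X)=\hat P(A). \tag{2}
$$

## 3 Consistency

Let $\mathcal A_N$ be the family of all partitions that the rule can return from $N$ observations. The theorem uses three measures of its complexity:

- $m(\mathcal A_N)$ is the largest number of cells in one partition.
- $m_X(\mathcal A_N)$ is the largest number of distinct projections $A_X$ in one partition.
- $\Delta_N^*(\mathcal A_N)$ is the largest number of distinct partitions that the family induces on $N$ points of $\mathcal Z$.

Let $\mathcal C_X$ be the class of all projections $A_X$ that can occur.

**Theorem 3.1.** *Suppose that $\mathcal C_X$ has VC dimension $V<\infty$ and that $P(\mathcal Z\setminus\bar{\mathcal Z}_N)\to0$ almost surely. Suppose also that:*

1. *$m(\mathcal A_N)/N\to0$;*
2. *$\log\Delta_N^*(\mathcal A_N)/N\to0$;*
3. *for some sequence $\gamma_N\to0$, the total $P$-mass of the cells $A\in\pi_N$ with $\operatorname{diam}(A)>\gamma_N$ tends to zero almost surely;*
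4. *$m_X(\mathcal A_N)\,(\log N)/N\to0$.*

*Then $\|\hat f_{\pi_N}-f\|\to0$ almost surely.*

*Proof.* The proof is given in Appendices B.1 and B.2. $\square$

Theorem 3.1 contains the consistency theorem of [5, Sec. 3]. That theorem assumes $m_X(\mathcal A_N)\sqrt{(\log N)/N}\to0$, which implies condition 4. It also requires $\hat P_X(A_X)>0$ and $\mu_Y(A_Y)>0$ on every leaf. Its other hypotheses are the same. Table 1 compares the proofs.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [5] | Present proof |
|---|---|---|
| Denominators | VC bound by tail symmetrization and Hoeffding's inequality | Lemma B.1 |
| Numerators | Uniform law quoted from [2], after extending the partitions to $\mathcal Z$ | Lemma B.1 |
| Mass of the min–max truncation | Separate lemma on quantiles | Lemma B.1 |
| Approximation | Simple functions with null boundaries, boundary neighborhoods, and a categorical case | One pointwise inequality |
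| Auxiliary functions on the partition | Three | One |

Several ideas come from earlier work. Counting unions of cells is taken from [2]. Grouping the weights $w_A$ by projection is taken from [5], as is the cellwise separation of numerator and denominator errors, which appears there in the analysis of exploration splits. Approximation by continuous functions is standard for histograms [6].

Lemma B.1 is a relative deviation inequality, and we do not claim the inequality itself as new; see Anthony and Shawe-Taylor [7] and, for sharper bounds on both tails, Portier [8]. Ghost samples go back to Vapnik and Chervonenkis [9]. Exponential moments under exchanges with a ghost sample are used in [8, 10, 11, 12], and products of linear factors are familiar from betting methods [13]. Using such factors here makes both the average over exchanges and the ghost-sample integral exact, and one calculation gives both tails.

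## 4 Conclusion

Consistency of the Partition Tree estimator follows from one deviation lemma and one pointwise approximation. Overlapping projections cause no difficulty because, by (2), their weighted empirical masses sum to at most one. A deviation bound proportional to empirical mass can therefore be summed over the cells directly.

### Limitations and further work

As in [5], shrinkage of the cells is a hypothesis, and we do not establish it for greedy splitting. The theorem gives no convergence rate. Obtaining one would require regularity of $f$ and a quantitative form of condition 3.

## References

[1] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[2] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

[3] C. Cousins and M. Riondato. CaDET: interpretable parametric conditional density estimation with decision trees and forests. *Machine Learning*, 108, 2019.

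[4] L. Yang and M. van Leeuwen. Conditional density estimation with histogram trees. *NeurIPS*, 2024.

[5] F. Angelim and A. Leite. Partition Tree: conditional density estimation over general outcome spaces. arXiv:2602.04042, 2026.

[6] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

[8] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[9] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[10] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[11] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

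[12] F. Hellström and G. Durisi. Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552, 2020.

[13] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86(1), 2024.

[14] P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

---

# Appendix

## A Mixed-Type Spaces

We recall why the standard density of Lipschitz functions in $L^1$ holds in this setting. Equip $\mathcal Z$ with the metric

$$
d(z,z'):=\sum_r|\psi_r(z_r)-\psi_r(z'_r)|+\sum_k\frac{\mathbf 1\{z_k\ne z'_k\}}{|\Sigma_k|}.
$$

Then $d(z,z')\le\operatorname{diam}(A)$ whenever $z,z'\in A$.

This metric is separable. Because the $\psi_r$ are strictly monotone, it has the usual Borel sets, and every point has a neighborhood on which the continuous coordinates are bounded. Thus countably many open sets of finite $\nu$-measure cover $\mathcal Z$. Finite Borel measures on metric spaces are outer regular [14, Thm. 1.1], so $\nu$ is outer regular too.

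Hence $f$ is an $L^1(\nu)$-limit of finite sums $\sum_j a_j\mathbf 1_{G_j}$, with $a_j\ge0$ and $G_j$ open of finite measure. Each $\mathbf 1_{G_j}$ is the increasing limit of the Lipschitz functions $\min\{1,n\,d(\cdot,G_j^c)\}$, where $d(\cdot,\emptyset)=\infty$. So $f$ is an $L^1(\nu)$-limit of nonnegative Lipschitz functions.

## B Consistency Proofs

### B.1 A deviation bound for data-dependent sets

A *trace* of a class of sets on a finite set of points is the intersection of that finite set with a member of the class.

**Lemma B.1 (Relative deviation).** *For each $N$, let $\mathcal C_N$ be a nonrandom class of measurable subsets of $\mathcal Z$ with at most $S_N$ traces on any $N$ points. Let $\mathcal F_N\subseteq\mathcal C_N$ be a finite family that depends on $\mathcal D_N$. Fix $0<\varepsilon\le1/2$. Almost surely, for all large $N$ and all $C\in\mathcal F_N$,*

$$
|\hat P(C)-P(C)|\le4\varepsilon\hat P(C)+\frac{4\log(NS_N)}{\varepsilon N}.
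$$

*Proof.* Let $Z'_1,\dots,Z'_N$ be an independent copy of the sample. For $t=\pm\varepsilon$, set

$$
W(C):=\prod_{i=1}^N\big(1+t\mathbf 1_C(Z_i)\big)\big(1-t\mathbf 1_C(Z'_i)\big)>0,\qquad M:=\max_{C\in\mathcal F_N}W(C).
$$

**Step 1: Average over exchanges.** Fix the $2N$ points, and consider the $2^N$ ways of exchanging $Z_i$ with $Z'_i$ on a set of indices. For a fixed $C$, the average of $W(C)$ over these exchanges factorizes. By (1), it equals

$$
\prod_{i=1}^N\big(1-t^2\mathbf 1_C(Z_i)\mathbf 1_C(Z'_i)\big)\le1.
$$

The class $\mathcal C_N$ has at most $S_N^2$ traces on the $2N$ points; choose one set for each trace. After any exchange, $M$ is at most the sum of $W$ over these sets, whatever $\mathcal F_N$ has become. So the average of $M$ is at most $S_N^2$. Exchanges preserve the joint law, and therefore $\mathbb EM\le S_N^2$.

**Step 2: Integrate out the copy.** For $C\in\mathcal F_N$, write $\hat p=\hat P(C)$ and $p=P(C)$. Independence gives

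$$
(1+t)^{N\hat p}(1-tp)^N\le\mathbb E[M\mid\mathcal D_N].
$$

By Markov's inequality, the right side exceeds $N^2S_N^2$ with probability at most $N^{-2}$. By Borel–Cantelli, this almost surely happens for only finitely many $N$. For all other $N$, take logarithms and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, together with $p^2\le p$:

$$
t(\hat p-p)\le t^2(\hat p+p)+\frac{2\log(NS_N)}{N}.
$$

Use both signs of $t$ and divide by $\varepsilon$. The claim follows because $\varepsilon(\hat p+p)\le2\varepsilon\hat p+\frac12|\hat p-p|$. $\square$

### B.2 Proof of Theorem 3.1

Fix $0<\varepsilon\le1/2$. By Appendix A, there is a function $g\ge0$ with a finite Lipschitz constant $L$ and $\|f-g\|\le\varepsilon$. Let $u_N$ equal $\inf_A g$ on each $A\in\pi_N$, and zero outside $\bar{\mathcal Z}_N$. All sums below run over $A\in\pi_N$.

The function $\hat f_{\pi_N}-u_N$ is constant on each cell and zero elsewhere, so

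$$
\|\hat f_{\pi_N}-u_N\|=\sum_A\Big|\int_A(\hat f_{\pi_N}-u_N)\,d\nu\Big|\le\sum_A\Big|\int_A(\hat f_{\pi_N}-f)\,d\nu\Big|+\|f-u_N\|.
$$

The last integral is zero if $\mu_Y(A_Y)=0$, and otherwise equals $w_AP_X(A_X)-P(A)$. By (2) and the triangle inequality,

$$
\|\hat f_{\pi_N}-f\|\le\underbrace{\sum_Aw_A\,|\hat P_X(A_X)-P_X(A_X)|}_{(\mathrm I)}+\underbrace{\sum_A|\hat P(A)-P(A)|}_{(\mathrm{II})}+2\underbrace{\|f-u_N\|}_{(\mathrm{III})}.
$$

The following bounds hold almost surely for all large $N$.

**Bounding (I).** Cells with a common projection $U$ are disjoint subsets of $U\times\mathcal Y$, so their weights sum to at most one. Hence $\sum_Aw_A\le m_X(\mathcal A_N)$.

By the Sauer–Shelah bound [15], a class of VC dimension $V$ has at most $(N+1)^V$ traces on $N$ points. Apply Lemma B.1 to the sets $A_X\times\mathcal Y$ with this value of $S_N$. Multiplying by $w_A$, summing, and using (2) and condition 4, we get

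$$
(\mathrm I)\le4\varepsilon\sum_A\hat P(A)+m_X(\mathcal A_N)\,\frac{4(V+1)\log(N+1)}{\varepsilon N}\le4\varepsilon+o(1).
$$

**Bounding (II).** Let $\mathcal C_N$ consist of all sets that are unions of cells of a single partition in $\mathcal A_N$. Such a partition divides $N$ points into at most $m(\mathcal A_N)+1$ blocks, even if the points outside its domain count as a block. We may therefore take $S_N=2^{m(\mathcal A_N)+1}\Delta_N^*(\mathcal A_N)$, and $\log S_N=o(N)$ by conditions 1 and 2.

Apply Lemma B.1 to the union of the cells of $\pi_N$ with $\hat P(A)>P(A)$, and to the union of its remaining cells. These two sets are disjoint and their absolute deviations add up to (II). Thus

$$
(\mathrm{II})\le4\varepsilon+\frac{8\log(NS_N)}{\varepsilon N}=4\varepsilon+o(1).
$$

**Bounding (III).** Let $B_N$ be the set of points that lie outside $\bar{\mathcal Z}_N$ or in a cell of diameter greater than $\gamma_N$. The truncation hypothesis and condition 3 give $P(B_N)\to0$. We have $0\le u_N\le g$ everywhere and $g-u_N\le L\gamma_N$ outside $B_N$, so

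$$
0\le g-u_N\le g\mathbf 1_{B_N}+\min\{g,L\gamma_N\}.
$$

The first term on the right has integral at most $P(B_N)+\varepsilon$. The integral of the second tends to zero by dominated convergence. Hence $(\mathrm{III})\le\|f-g\|+\|g-u_N\|\le2\varepsilon+o(1)$.

Together these bounds give $\limsup_N\|\hat f_{\pi_N}-f\|\le12\varepsilon$ almost surely. Taking $\varepsilon=1/2,1/3,\dots$ proves the theorem. $\square$

### B.3 Discussion of the assumptions in Theorem 3.1

This subsection is not needed for the proof. It checks the hypotheses for the construction in [5]. There, $\bar{\mathcal Y}_N$ restricts each continuous outcome coordinate to a padded interval containing all its observed values, and leaves the categorical coordinates unrestricted.

**Proposition B.2 (Truncation and split budget).** *For this truncation, $P(\mathcal Z\setminus\bar{\mathcal Z}_N)=O((\log N)/N)$ almost surely. Suppose in addition that $\pi_N$ is obtained by at most $k_N\ge1$ threshold or subset splits, each on one coordinate. Then conditions 1, 2, and 4 hold whenever $k_N=o(N/\log N)$.*

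*Proof.* Let $d_Z$ be the number of coordinates. The possible sets $\mathcal Z\setminus\bar{\mathcal Z}_N$ have at most $(N+1)^{2d_Z}$ traces on $N$ points, and the realized one has empirical mass zero. Lemma B.1 with $\varepsilon=1/2$ gives the first claim.

For the second, we count as in [5]. First, $m_X(\mathcal A_N)\le m(\mathcal A_N)\le k_N+1$. Next, for large $N$, each split chooses among at most $k_N$ leaves, $d_Z$ coordinates, and $N+1$ divisions of any given $N$ points. Trivial divisions account for trees with fewer splits. Including the choice of domain,

$$
\Delta_N^*(\mathcal A_N)\le(N+1)^{2d_Z}\big(k_Nd_Z(N+1)\big)^{k_N}.
$$

Thus $\log\Delta_N^*(\mathcal A_N)=O(k_N\log N)=o(N)$, and all three conditions follow. $\square$
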